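# THE SPECTRA FOR WHICH ALTERNATING PROJECTIONS SOLVE THE SYMMETRIC NONNEGATIVE INVERSE EIGENVALUE PROBLEM FROM EVERY POSITIVE START

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orsi's algorithm seeks a symmetric nonnegative matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ by alternating projections. We show that it converges to a solution from every irreducible symmetric nonnegative start, for every choice of eigenvalue-eigenvector decompositions, if and only if $\lambda_1-t\ge\sum_{i\ge2}|\lambda_i-t|$ for some $t\ge0$. This covers all realizable lists with one positive entry. If the inequality is strict, convergence is linear and there is an explicit iteration bound. For every other realizable list we construct a positive start and a run that converges to an infeasible fixed point. Outside an explicitly described class of lists, this failure does not depend on the decompositions chosen.

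**Key words.** inverse eigenvalue problem, nonnegative matrices, alternating projections, global convergence, Perron vector

**AMS subject classifications.** 15A29, 15B48, 65F18

## 1. Introduction.

Call a real matrix *nonnegative*, or *positive*, if all its entries are so. The *symmetric nonnegative inverse eigenvalue problem* (SNIEP) asks for a symmetric nonnegative matrix with a prescribed list $\lambda$ of eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The list is *realizable* if such a matrix exists. See [7] for a survey.

Orsi [11] proposed to solve the SNIEP by repeating two operations: replace the eigenvalues of the current matrix by $\lambda$, and replace its negative entries by zero. He characterized the fixed points of this iteration, proved local convergence near positive solutions, and analyzed the infeasible fixed points for $n=2$. In his experiments some lists were solved from every start tried and others were not. He also observed that nonnegative starts work better than general ones.

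In this paper we ask: *for which lists does every positive start lead to a solution?* The answer is the following class.

DEFINITION 1.1. *The list $\lambda$ is* shift-dominant *if there is a $t\ge0$ such that*

$$\lambda_1-t\ \ge\ \sum_{i=2}^n|\lambda_i-t|.\tag{1.1}$$

Here success is required however the algorithm chooses eigenvectors for repeated eigenvalues. The precise statement is Theorem 2.4. Taking $t=0$ shows that the class contains the Suleimanova lists, those with one positive entry and nonnegative sum.

Earlier convergence results are of two kinds. Those of [8] and [4] lead to a solution but require a start near the intersection of the two sets, or near both sets. The analysis of a doubly stochastic variant in [12] rests on these theorems. Results for arbitrary starts, such as [10] for alternating projections and [15, Theorem 3.10] for a Riemannian method for the SNIEP, allow the limit to be an infeasible stationary point. The gradient flow of [3] also has such points. We know of no earlier theorem that guarantees success of Orsi's algorithm from all positive starts for a nontrivial class of lists of arbitrary length.

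Shift-dominant lists are already known to be realizable. The cone defined by (1.1) with $t=0$ is the cone of Guo's perturbations, which Šmigoc [13] recently showed to preserve symmetric realizability. The computation in [13, Lemma 7] also shows that, for lists in that cone, an infeasible fixed point cannot have an irreducible positive part. This does not settle convergence. Reducible infeasible fixed points remain, they can form continua (section 5), and irreducible iterates could approach them. We exclude this by controlling the product of the entries of the Perron vector. The converse has a different difficulty: the algorithm sorts eigenvalues, so it can jump away from a stationary point of the distance between the two sets. Our failing runs are built so that no such jump occurs.

Section 2 describes the algorithm and states the main theorem. Sufficiency of (1.1) is proved in section 3 and necessity in section 4. Section 5 gives examples, and an appendix proves a lemma on orbits of smooth maps.

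**Notation.** We assume $n\ge2$. $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices with the Frobenius norm. Vectors carry the Euclidean norm. For real $x$ put $x_+=\max\{x,0\}$. This operation and all inequalities are applied to matrices and vectors entrywise.

## 2. Projections and the algorithm.

Let $\mathcal M$ be the set of matrices in $\mathcal S^n$ with spectrum $\lambda$, and $\mathcal N$ the set of nonnegative matrices in $\mathcal S^n$. A *solution* is a point of $\mathcal M\cap\mathcal N$.

**SNIEP algorithm** [11]:

*Initialization.* Choose $Y_0\in\mathcal N$.

*For* $k=1,2,\dots$:

1. Write $Y_{k-1}=U\operatorname{diag}(\mu_1,\dots,\mu_n)U^T$ with $U$ orthogonal and $\mu_1\ge\dots\ge\mu_n$. Set $X_k=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^T$.
2. Set $Y_k=(X_k)_+$.

The two steps produce nearest points of $\mathcal M$ and $\mathcal N$, respectively [11, Theorems 3.2 and 3.3]. A *run* is any sequence $X_1,X_2,\dots$ obtained in this way. As in [11], $X$ is a *fixed point* if step 1 can produce $X$ from $X_+$, and it is *infeasible* if it has a negative entry. Put

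$$N_k=Y_k-X_k,\qquad d_k=\|N_k\|,\qquad s_k=\|Y_k-Y_{k-1}\|.$$

DEFINITION 2.1. *Let $X,Y\in\mathcal S^n$ commute. Their* joint eigenvalues *are the pairs $(\lambda_i,\mu_i)$ of eigenvalues on a common orthonormal eigenbasis. They are* ordered *if $\lambda_i>\lambda_j$ implies $\mu_i\ge\mu_j$, and* strictly ordered *if it implies $\mu_i>\mu_j$.*

LEMMA 2.2. *Let $X\in\mathcal M$ commute with $Y\in\mathcal S^n$. If the joint eigenvalues are ordered, step 1 can produce $X$ from $Y$. If they are strictly ordered, it must produce $X$, and its output is a smooth single-valued function near $Y$.*

*Proof.* Sort the common eigenbasis by decreasing $\lambda_i$, breaking ties by decreasing $\mu_i$. This gives an allowed $U$. In the strict case, the groups of eigenvalues of $Y$ that receive different values are separated by gaps. The output is then a fixed linear combination of the spectral projectors of these groups. □

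LEMMA 2.3. *For every run, $s_{k+1}^2\le d_k^2-d_{k+1}^2$ for $k\ge1$.*

*Proof.* As $Y_{k+1}$ is the projection of $X_{k+1}$ onto a convex set containing $Y_k$, we have $d_{k+1}^2+s_{k+1}^2\le\|X_{k+1}-Y_k\|^2$. The right side is at most $\|X_k-Y_k\|^2$. □

THEOREM 2.4. *The following are equivalent.*

(a) *$\lambda$ is shift-dominant.*

(b) *Every run from an irreducible $Y_0\in\mathcal N$ converges to a solution.*

(c) *Every run from a positive $Y_0\in\mathcal N$ satisfies $d_k\to0$.*

Clearly (b) implies (c). Theorem 3.5 shows that (a) implies (b). Since $\mathcal M$ is compact, (c) implies that $\lambda$ is realizable, and Theorem 4.1 then gives (a).

## 3. Convergence for shift-dominant lists.

Assume (1.1). If $\lambda_1=t$, then $\mathcal M=\{tI\}$ and there is nothing to prove. Otherwise, since the algorithm commutes with positive scaling, we may assume throughout this section that

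$$\lambda_1-t=1,\qquad\sum_{i\ge2}|\lambda_i-t|=1-\sigma,\qquad 0\le\sigma\le1.\tag{3.1}$$

For a positive unit vector $v$, define $\Phi(v)=-\sum_a\log v_a\ge0$. We will show that negative entries of $X_k$ push the value of $\Phi$ at the Perron vector down, up to an error controlled by the step length.

### 3.1. A single iteration.

In the next lemma and in Lemma 3.3, $X\in\mathcal M$ has a positive unit eigenvector $v$ for $\lambda_1$. We write $Y=X_+$, $N=Y-X$ and $d=\|N\|$, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Y$.

LEMMA 3.1. *There is a vector $w\ge0$ with $\|w\|^2=1-\sigma$ such that*

$$(w-v)^TNv\ge0,\qquad d\le\min\{1,\,2\|w-v\|\}.\tag{3.2}$$

*Furthermore,*

$$0\le\mu_1-\lambda_1\le1,\qquad\lambda_1-\mu_2\ge\max\{\sigma,d^2/2\},\qquad\lambda_1-\mu_n\le2.\tag{3.3}$$

*Proof.* Write $X=tI+vv^T+\sum_{i\ge2}(\lambda_i-t)u_iu_i^T$ with orthonormal eigenvectors, and define $w$ by

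$$w_a^2=\sum_{i\ge2}|\lambda_i-t|(u_i)_a^2.$$

By the Cauchy–Schwarz inequality and $t\ge0$, we have $X_{ab}\ge v_av_b-w_aw_b$. Hence $0\le N\le(ww^T-vv^T)_+$, which gives the bounds on $d$.

If $N_{ab}>0$, then $w_aw_b>v_av_b$, so $w_av_b+v_aw_b\ge2v_av_b$ by the arithmetic-geometric mean inequality. Multiplying by $N_{ab}$ and summing gives $w^TNv\ge v^TNv$.

Next, $\lambda_1\le v^TYv\le\mu_1\le\lambda_1+d$. Since $Y$ and $N$ have disjoint supports,

$$\|X-tI\|^2=\|Y-tI\|^2+d^2+2t\operatorname{tr}N.$$

Together with $\mu_1-t\ge1$, this gives $\sum_{i\ge2}(\mu_i-t)^2\le(1-\sigma)^2-d^2$. The remaining inequalities follow. □

We will use the following result of Micchelli and Willoughby [9].

THEOREM 3.2. *If $Y\in\mathcal N$ has eigenvalues $\mu_1\ge\dots\ge\mu_n$, then $\prod_{i=j}^n(Y-\mu_iI)$ is nonnegative for $j=2,\dots,n$.*

LEMMA 3.3. *Suppose $d>0$. Then $\mu_1$ is simple and has a positive unit eigenvector $v'$, and*

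$$\Phi(v')\le\Phi(v)+n^2\,\frac{\mu_1-\lambda_1}{\lambda_1-\mu_2}-\frac d3.\tag{3.4}$$

*Proof.* By (3.3), $\mu_1\ge\lambda_1>\mu_2$. Choose the unit eigenvector $v'$ for $\mu_1$ so that $v^Tv'\ge0$. Put $R_j=\prod_{i=j}^n(Y-\mu_iI)$. Since $Yv=\lambda_1v+Nv$ and $\lambda_1-\mu_n\le2$,

$$R_nv\ge(\lambda_1-\mu_n)(v+\tfrac12Nv).$$

For $2\le j<n$, Theorem 3.2 gives

$$R_jv=R_{j+1}\big((\lambda_1-\mu_j)v+Nv\big)\ge(\lambda_1-\mu_j)R_{j+1}v.$$

Also $R_2=\prod_{i\ge2}(\mu_1-\mu_i)\,v'v'^T$. Therefore

$$(v^Tv')\,v'\ \ge\ \prod_{i\ge2}\frac{\lambda_1-\mu_i}{\mu_1-\mu_i}\;(v+\tfrac12Nv).\tag{3.5}$$

In particular $v'>0$, and the factor $v^Tv'\le1$ may be dropped. Each fraction in (3.5) is at least $\exp(-(\mu_1-\lambda_1)/(\lambda_1-\mu_2))$. Since $N$ is symmetric,

$$\prod_a\Big(1+\frac{(Nv)_a}{2v_a}\Big)\ge1+\frac12\sum_{a,b}N_{ab}\frac{v_b}{v_a}\ge1+\frac12\sum_{a,b}N_{ab}\ge1+\frac d2.$$

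Now multiply the $n$ coordinates of (3.5), and use $\log(1+d/2)\ge d/3$ for $0\le d\le1$. □

### 3.2. Global convergence.

Fix a run from an irreducible $Y_0\in\mathcal N$. Let $v_k$ be the first column of the matrix $U$ used to form $X_k$, and let $\lambda_1+\eta_k$ be the largest eigenvalue of $Y_k$.

By the Perron–Frobenius theorem we may take $v_1>0$. By Lemma 3.3 we may take $v_{k+1}>0$ as long as $d_k>0$. If $d_k=0$, the run is constant from then on, by Lemma 2.2.

LEMMA 3.4. *If $d_k>0$, then $\eta_k^2\le5s_{k+1}$. If also $\sigma>0$, then $\eta_k\le s_{k+1}/\sqrt\sigma$.*

*Proof.* Apply Lemma 3.1 to $X_{k+1}$ and $v=v_{k+1}$. Since $v$ is an eigenvector of both $Y_k$ and $X_{k+1}$,

$$N_{k+1}v=\eta_kv+(Y_{k+1}-Y_k)v.\tag{3.6}$$

Put $r=\|w-v\|$, so that $1-w^Tv=(r^2+\sigma)/2$. Inserting (3.6) into (3.2) gives

$$\eta_k(r^2+\sigma)\le2rs_{k+1}.$$

The second claim follows because $r^2+\sigma\ge2r\sqrt\sigma$.

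In all cases $\eta_kr\le2s_{k+1}$. By (3.6) and (3.2), $\eta_k\le d_{k+1}+s_{k+1}\le2r+s_{k+1}$. Multiplying by $\eta_k$, which lies in $[0,1]$ by (3.3), proves the first claim. □

THEOREM 3.5. *If $\lambda$ is shift-dominant, every run from an irreducible $Y_0\in\mathcal N$ converges to a solution.*

*Proof.* We may assume that all $d_k$ are positive. By Lemma 2.3, $d_k$ decreases to a limit $d_\infty$ and $s_k\to0$. Hence $\eta_k\to0$ by Lemma 3.4. If $d_\infty>0$, then (3.3) and (3.4) give

$$\Phi(v_{k+1})\le\Phi(v_k)+2n^2\eta_k/d_\infty^2-d_\infty/3.$$

Thus $\Phi(v_k)\to-\infty$, which is impossible. So $d_k\to0$.

Convergence of the iterates now follows by a standard finite length argument; compare [1, 10]. The function $F(X)=\frac12\|X_+-X\|^2$ is $C^1$ and semialgebraic on the compact algebraic manifold $\mathcal M$. By the Łojasiewicz inequality [2, Theorem 3.1] and compactness, there are $c>0$ and $\beta\in(0,1)$ such that $\|\operatorname{grad}F\|\ge cF^\beta$ wherever $F$ is sufficiently small.

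The gradient at $X_k$ is the tangential component of $-N_k$. The matrix $Y_{k-1}-X_k$ commutes with $X_k$ and is therefore normal to $\mathcal M$. Hence $\|\operatorname{grad}F(X_k)\|\le s_k$. With $F_k=F(X_k)$, concavity and Lemma 2.3 give, for large $k$,

$$F_k^{1-\beta}-F_{k+1}^{1-\beta}\ge(1-\beta)F_k^{-\beta}\,\frac{s_{k+1}^2}{2}\ge\frac{(1-\beta)c}{2}\,\frac{s_{k+1}^2}{s_k}.$$

So the terms $s_{k+1}^2/s_k$ are summable. Summing $2s_{k+1}\le s_k+s_{k+1}^2/s_k$ shows that $\sum s_k<\infty$. Thus $Y_k$ converges, and $X_k$ has the same limit. □

THEOREM 3.6. *Assume the normalization (3.1) with $\sigma>0$. Let $Y_0\in\mathcal N$ be irreducible with unit Perron vector $v_1$, and put $\Psi=\Phi(v_1)+3n^4/\sigma^3$. Then every run from $Y_0$ satisfies*

$$\sum_{k\ge1}d_k\le6\Psi,\qquad\text{and hence}\qquad d_k\le6\Psi/k.$$

*Moreover, it converges R-linearly to an irreducible solution.*

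*Proof.* As $\sigma>0$, the eigenvalue $\lambda_1$ is simple. If the run becomes constant, we may therefore keep $v_k$ constant too, and the inequalities below hold trivially from then on.

Put $C=n^2\sigma^{-3/2}$. By (3.3), (3.4) and Lemma 3.4,

$$\Phi(v_{k+1})\le\Phi(v_k)+Cs_{k+1}-d_k/3.$$

Lemma 2.3 gives $s_{k+1}^2\le2d_k(d_k-d_{k+1})$, so $Cs_{k+1}\le d_k/6+3C^2(d_k-d_{k+1})$. Therefore

$$\Phi(v_{k+1})+3C^2d_{k+1}\le\Phi(v_k)+3C^2d_k-d_k/6.$$

Since $d_1\le1$, this yields $\sum d_k\le6\Psi$ and $\Phi(v_k)\le\Psi$.

Every entry of every $v_k$ is thus at least $e^{-\Psi}$. By (3.6) and Lemma 3.4,

$$e^{-2\Psi}d_{k+1}\le v_{k+1}^TN_{k+1}v_{k+1}\le2s_{k+1}/\sqrt\sigma.$$

Lemma 2.3 now gives $(1+\sigma e^{-4\Psi}/4)\,d_{k+1}^2\le d_k^2$. As $s_{k+1}\le d_k$, convergence is R-linear. The limit is symmetric and has a positive eigenvector for a simple eigenvalue, so it is irreducible. □

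REMARK 3.7. If the entries of $Y_0$ lie in $[b,1]$ with $b>0$, all ratios of entries of $v_1$ are at least $b$. Hence $\Phi(v_1)\le n\log(\sqrt n/b)$. The number of iterations needed to reach $d_k\le\epsilon$ is then polynomial in $n$, $1/\sigma$, $1/\epsilon$ and $\log(1/b)$.

## 4. Failure for all other lists.

The construction depends on whether

$$\lambda_1<\sum_{i\ge2}(-\lambda_i)_+.\tag{4.1}$$

For a realizable list satisfying (4.1), monotonicity shows that there is a unique $\nu_0>0$ with

$$\lambda_1+\nu_0=\sum_{i\ge2}(-\lambda_i-\nu_0)_+.\tag{4.2}$$

THEOREM 4.1. *Suppose $\lambda$ is realizable but not shift-dominant. Then some run from a positive $Y_0$ converges to an infeasible fixed point. It is the only run from $Y_0$, except possibly when (4.1) holds and $[-\nu_0,0]$ contains two distinct values from $\lambda$.*

We first build an infeasible fixed point for a sublist. We then attach one more row and column, whose coupling to the rest decays along a run. The remaining eigenvalues are placed inside diagonal blocks.

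### 4.1. Building blocks.

The two parts of the next lemma are variants of results of Fiedler [5] and Soules [14].

LEMMA 4.2. (a) *Suppose each of $\beta_2,\dots,\beta_m$ is smaller than each of $p_1,\dots,p_m$, and put $\rho=\sum p_a-\sum\beta_i$. There is a $Q\in\mathcal S^m$ with diagonal $p_1,\dots,p_m$, positive off-diagonal entries, eigenvalues $\rho,\beta_2,\dots,\beta_m$, and a positive eigenvector for $\rho$.*

(b) *If $y_1\ge\dots\ge y_m\ge0$, there is a nonnegative matrix in $\mathcal S^m$ with these eigenvalues and a positive eigenvector for $y_1$.*

*Proof.* (a) Assume $m\ge2$. The proposed spectrum majorizes the proposed diagonal, so Horn's theorem [6] provides a symmetric $Q$ with both. With $\tau=\max\beta_i$, write

$$Q-\tau I=(\rho-\tau)vv^T-B,$$

where $v$ is a unit eigenvector for $\rho$ and $B$ is positive semidefinite. After conjugation by a diagonal sign matrix, $v\ge0$. Since $p_a>\tau$, we have $0\le B_{aa}<(\rho-\tau)v_a^2$. Hence $v>0$ and $|B_{ab}|<(\rho-\tau)v_av_b$.

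(b) Let $E_j$ be the direct sum of $I_{j-1}$ and the orthogonal projector onto the all-ones vector of $\mathbb R^{m-j+1}$. These are nested nonnegative projectors of rank $j$, and they fix the all-ones vector of $\mathbb R^m$. Take $\sum_j(y_j-y_{j+1})E_j$, where $y_{m+1}=0$. □

LEMMA 4.3. *Let $W\in\mathcal S^m$ have no zero entries, let $y\ge0$, and let $Z_*=W\oplus(y)$ have largest eigenvalue $\lambda_1$. Suppose $Z_*$ and $(Z_*)_+$ commute and have strictly ordered joint eigenvalues. Suppose also that*

$$Wv=\lambda_1v,\qquad W_+v=(\lambda_1+\nu)v$$

*for a positive unit vector $v$ and some $\nu>0$. Then there are symmetric matrices $Z_k\to Z_*$, with the spectrum of $Z_*$, and an index $a\le m$ such that for all $k$:*

(i) *$Z_{k+1}$ commutes with $(Z_k)_+$;*

(ii) *$Z_k$ has a positive eigenvector for $\lambda_1$;*

(iii) *$(Z_k)_{m+1,m+1}\ge y$ and $(Z_k)_{aa}\le W_{aa}$.*

*Proof.* If $y=\lambda_1$, take $Z_k=Z_*$, which has the eigenvector $(v,1)$. Assume from now on that $y<\lambda_1$.

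Let $Z^\flat$ be obtained from $Z$ by setting to zero the positions where $W$ is negative. Let $T(Z)$ be the result of applying step 1, with the spectrum of $Z_*$, to $Z^\flat$. By Lemma 2.2, $T$ is a smooth map of the isospectral manifold near $Z_*$, and it fixes $Z_*$.

Let $e$ be the last coordinate vector, $\hat v=(v,0)$, and $E=\hat ve^T+e\hat v^T$. The matrix $E$ is tangent to the manifold at $Z_*$, and $E^\flat=E$. Adding $sE$ to $(Z_*)_+$ rotates the eigenvectors $\hat v,e$ through the angle $s/(\lambda_1+\nu-y)+O(s^2)$ and leaves the others unchanged. Hence

$$DT(Z_*)E=\theta E,\qquad\theta=\frac{\lambda_1-y}{\lambda_1+\nu-y}\in(0,1).$$

Lemma 7.1, applied in a chart, gives an orbit $Z_{k+1}=T(Z_k)$ and a matrix polynomial $P$ such that

$$Z_k=Z_*+\theta^kE+\theta^{2k}P(k)+o(\theta^{2k}).\tag{4.3}$$

Put $z_k=e^TZ_ke$. Let $\Pi_\alpha$ be the spectral projector of $Z_k$ for the eigenvalue $\alpha$; it converges to that of $Z_*$. Then

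$$(\alpha-z_k)\Pi_\alpha e=\Pi_\alpha(Z_k-z_kI)e=\theta^k\,\Pi_\alpha(\hat v+o(1)).$$

Using this for $\alpha\ne y$, we obtain

$$z_k-y=\sum_\alpha(\alpha-y)\|\Pi_\alpha e\|^2=\theta^{2k}(\kappa+o(1)),\qquad\kappa=\frac1{\lambda_1-y}.$$

So $z_k>y$ for large $k$. Since the trace is constant, $\sum_{a\le m}P_{aa}(k)\to-\kappa$. One of these $m$ polynomials is smallest for all large $k$, and it is eventually below $-\kappa/(2m)$. With (4.3), this proves (iii) for large $k$.

For large $k$, the last column of $Z_k$ is positive and the other entries have the signs of $W$. Thus $Z_k^\flat=(Z_k)_+$, which gives (i). This matrix is irreducible, and its Perron vector is an eigenvector of $Z_{k+1}$ for $\lambda_1$, which gives (ii). Finally, discard the initial terms. □

The next operation is a block version of Fiedler's construction [5]. For $a=1,\dots,m$, let $H_a$ be a symmetric matrix with a distinguished eigenvalue $h_a$ and a positive unit eigenvector $u_a$ for it. The *inflation* $Z[H]$ of $Z\in\mathcal S^m$ has off-diagonal blocks $Z_{ab}u_au_b^T$ and diagonal blocks

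$$H_a+(Z_{aa}-h_a)u_au_a^T.\tag{4.4}$$

Unspecified $H_a$ are $1\times1$. Equivalently,

$$Z[H]=GZG^T+K,\qquad G=\bigoplus_a u_a,\qquad K=\bigoplus_a(H_a-h_au_au_a^T).$$

Here $G^TG=I$ and $KG=0$. So the spectrum of $Z[H]$ consists of that of $Z$ and the nondistinguished eigenvalues of the $H_a$. We call the latter *inserted*.

If each block (4.4) is nonnegative or nonpositive, then

$$(Z[H])_+=GZ_+G^T+K',\tag{4.5}$$

where $K'$ keeps only the summands of $K$ that belong to nonnegative blocks. An inserted eigenvalue $\alpha$ thus gives the joint eigenvalue $(\alpha,\alpha)$ in a nonnegative block and $(\alpha,0)$ in a nonpositive one.

LEMMA 4.4. *Let $Z_k\to Z_*$ be isospectral symmetric matrices satisfying (i) and (ii) of Lemma 4.3, where $Z_*$ has a negative entry and $X_*=Z_*[H]\in\mathcal M$. Suppose that:*

1. *each diagonal block of $Z_k[H]$ is nonnegative for all large $k$, or nonpositive for all large $k$;*
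2. *the joint eigenvalues of $X_*$ and $(X_*)_+$ are ordered, and strictness can fail only between two inserted eigenvalues.*

*Then a tail of $Z_k[H]$ is a run from a positive start, and its limit $X_*$ is an infeasible fixed point. If the ordering in 2 is strict, it is the only run from that start.*

*Proof.* Put $X_k=Z_k[H]$. By (4.5), $X_{k+1}$ commutes with $(X_k)_+$ for large $k$. The inserted joint eigenvalues do not depend on $k$, and the others converge to those of $Z_*$ and $(Z_*)_+$. So for $k\ge k_0$ they are ordered, and strictly so if they are in the limit. Lemma 2.2 therefore applies at each of these steps.

By (ii), $X_{k_0}$ has a positive unit eigenvector $x$ for $\lambda_1$. For large $c$ the matrix $Y_0=X_{k_0}+cxx^T$ is positive, and by Lemma 2.2 step 1 must map it to $X_{k_0}$. □

### 4.2. Proof of Theorem 4.1 when (4.1) holds.

Put $\nu=\nu_0$. The sum of a realizable list is nonnegative, so (4.1) implies $\lambda_2>0$.

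By (4.2) and Lemma 4.2(a), there is a matrix $Q$ with zero diagonal and positive off-diagonal entries whose eigenvalues are $\lambda_1+\nu$ and the numbers $\lambda_i+\nu$ with $\lambda_i<-\nu$. Put $W=Q-\nu I$, so that $W_+=Q$. Lemma 4.3 applies with $y=\lambda_2$, and gives a sequence $Z_k$ and an index $a$.

We inflate at two indices, using Lemma 4.2(b).

- At the last index, use a nonnegative matrix whose eigenvalues are the positive $\lambda_i$ with $i\ge2$, with $\lambda_2$ distinguished.
- At index $a$, use a nonpositive matrix with distinguished eigenvalue $-\nu$, whose other eigenvalues are the $\lambda_i\in[-\nu,0]$.

By (iii), the blocks (4.4) are nonnegative and nonpositive, respectively. The inflated matrices have spectrum $\lambda$. The limiting joint eigenvalues are given by

$$\mu_i=\begin{cases}\lambda_i+\nu&\text{if }i=1\text{ or }\lambda_i<-\nu,\\ (\lambda_i)_+&\text{otherwise.}\end{cases}$$

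They are ordered. Strictness fails only between distinct values in $[-\nu,0]$, and these are inserted. Lemma 4.4 completes this case. □

### 4.3. Proof of Theorem 4.1 when (4.1) fails.

In this case taking the positive part will lower some eigenvalues by $\nu$ and raise others by $\nu$. We choose them so that $\nu$ is too small to change the order.

A *pattern* is a pair of disjoint sets $A,B\subseteq\{2,\dots,n\}$ with $|B|\ge|A|-1$. Its *value* is

$$\sum_{j\in A}\lambda_j-\sum_{i\in B}\lambda_i-\lambda_1.$$

*Step 1: some pattern has positive value.* Let $h=\lfloor n/2\rfloor$. If at most $h$ of $\lambda_2,\dots,\lambda_n$ are positive, let $A$ index these, let $B$ index the others, and put $t=0$. Otherwise put

$$A=\{2,\dots,h+1\},\qquad B=\{n-h+2,\dots,n\},\qquad t=\lambda_{h+2}>0.$$

In both cases the value equals $t+\sum_{i\ge2}|\lambda_i-t|-\lambda_1$. This is positive because $\lambda$ is not shift-dominant.

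*Step 2: an extremal pattern.* Let $\ell$ be the least size of $A$ among patterns of positive value. Since (4.1) fails, $\ell\ge1$. Call a pattern *admissible* if its value is positive, $|A|=\ell$, and either $|B|=\ell-1$ or $\lambda_i<0$ for all $i\in B$. Admissible patterns exist, since removing from $B$ an index with $\lambda_i\ge0$ does not lower the value.

Fix an admissible pattern $(A,B)$ of least value $\gamma$, and put $R=\{2,\dots,n\}\setminus(A\cup B)$. We claim that for $j\in A$, $i\in B$ and $r\in R$,

$$\lambda_j-\lambda_i\ge\gamma,\tag{4.6}$$

$$\lambda_j\ge\gamma+\sum_{q\in R}(-\lambda_q)_+,\tag{4.7}$$

$$\lambda_i\le-\gamma\quad\text{if }|B|\ge\ell,\tag{4.8}$$

$$\lambda_j-\lambda_r\ge\gamma\quad\text{if }\lambda_j>\lambda_r,\tag{4.9}$$

$$\lambda_r-\lambda_i\ge\gamma\quad\text{if }\lambda_r>\lambda_i.\tag{4.10}$$

For (4.6), remove both $j$ and $i$. For (4.7), remove $j$ and add to $B$ all $q\in R$ with $\lambda_q<0$. Each new pattern has nonpositive value, by the minimality of $\ell$.

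For (4.8), remove $i$. For (4.9), replace $j$ by $r$. Each new pattern has value less than $\gamma$ and would be admissible if that value were positive. Its value is therefore nonpositive.

Replacing $i$ by $r$ proves (4.10) in the same way, unless $|B|\ge\ell$ and $\lambda_r\ge0$. In that case (4.10) follows from (4.8).

The set $B$ is nonempty, since otherwise $\ell=1$ and $\gamma\le\lambda_2-\lambda_1\le0$. Put $m=|B|+1$ and $\nu=\gamma/(\ell+m)$, so that $\gamma>2\nu$. Define

$$\mu_i=\begin{cases}\lambda_i+\nu&\text{if }i\in\{1\}\cup B,\\ \lambda_i&\text{if }i\in R,\\ \lambda_i-\nu&\text{if }i\in A.\end{cases}\tag{4.11}$$

By (4.6), (4.9) and (4.10), the pairs $(\lambda_i,\mu_i)$ are strictly ordered.

*Step 3: the matrices.* Apply Lemma 4.2(a) with the $\beta$'s equal to $\mu_i$, $i\in B$, and with the diagonal consisting of $\mu_j$, $j\in A$, and $m-\ell$ zeros. Its hypothesis holds by (4.6) and (4.8). The resulting matrix $Q$ has

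$$\rho=\lambda_1+\gamma-(\ell+m-1)\nu=\lambda_1+\nu.$$

Let $W$ be the inflation of $Q-\nu I$ that uses, at the position belonging to each $j\in A$, the block

$$\begin{pmatrix}\lambda_j-\nu&-\nu\\-\nu&\lambda_j-\nu\end{pmatrix}.$$

Its distinguished eigenvalue is $\lambda_j-2\nu$, which is the corresponding diagonal entry of $Q-\nu I$. Its other eigenvalue is $\lambda_j$.

By (4.7), $\lambda_j-\nu>0$. So $W$ has no zero entries, and $W_+$ is the inflation of $Q$ with the blocks $(\lambda_j-\nu)I_2$ and the same vectors. Hence $W$ and $W_+$ commute, with joint eigenvalues $(\lambda_i,\mu_i)$, $i\notin R$. The pair $(\lambda_1,\lambda_1+\nu)$ has a positive eigenvector.

It remains to add the eigenvalues indexed by $R$. If none of them is nonnegative, put $Z_k=Z_*=W$. Otherwise let $y$ be the largest of them and take $Z_k$ from Lemma 4.3. Insert the other nonnegative ones at the last index, using Lemma 4.2(b) with $y$ distinguished. By (iii), this block is nonnegative.

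Insert the negative ones at an index where $W$ has a diagonal entry $p=\lambda_j-\nu$, $j\in A$. By (4.7), $p$ exceeds the sum of their absolute values. So Lemma 4.2(a), with a constant positive diagonal, gives a positive matrix that has these eigenvalues and the distinguished eigenvalue $p$. The block (4.4) is then positive for large $k$.

The inflated matrices have spectrum $\lambda$, and the limiting joint eigenvalues are the strictly ordered pairs (4.11). Lemma 4.4 completes the proof of Theorem 4.1, and with it that of Theorem 2.4. □

REMARK 4.5. For every $t\ge0$, the value of any pattern is at most $t+\sum_{i\ge2}|\lambda_i-t|-\lambda_1$. Step 1 therefore shows that for $n\ge3$ it suffices to test (1.1) at $t=(\lambda_{\lfloor n/2\rfloor+2})_+$.

## 5. Examples.

For $n=2$ every realizable list is shift-dominant. So none of the infeasible fixed points found in [11, section 5.3] is the limit of a run from a positive start.

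Failure begins at $n=3$. For the realizable list $\{3,2,-2\}$, section 4.3 gives $\nu=1/3$ and

$$X=\frac13\begin{pmatrix}5&-1&5\\-1&5&5\\5&5&-1\end{pmatrix}.$$

The corresponding eigenvalues of $X_+$ are $10/3$, $5/3$ and $-5/3$. Adding $1$ to every entry of $X$ gives a positive start whose only run is constantly equal to $X$.

The hardest test problem in [11, section 6.1] is $\{3-\tau,1+\tau,-1,-1,-1,-1\}$ with $0<\tau<1$. Here (4.1) holds, $\nu_0=(1+\tau)/5$, and no entry lies in $[-\nu_0,0]$. For every $\tau$ there is thus a positive start whose only run fails. This includes $\tau=1/4$, for which all the reported trials succeeded.

Finally, the list $\{4,-1,-2\}$ satisfies (1.1) strictly. Let $H$ be any symmetric nonnegative $2\times2$ matrix with eigenvalues $1$ and $2$. Then $X=(4)\oplus(-H)$ has $X_+=\operatorname{diag}(4,0,0)$, so it is an infeasible fixed point by Lemma 2.2. These points form a continuum, which answers in the negative the finiteness question of [11, section 5.2]. They also show that irreducibility cannot be dropped from Theorem 2.4(b).

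## 6. Conclusion.

Orsi's algorithm succeeds on all runs from positive starts exactly for the shift-dominant lists. Two questions remain open. Our failing starts may form a set of measure zero, so the class of lists solved from almost every start may be larger. Also, for the exceptional lists in Theorem 4.1 the failing run uses particular eigenvectors for a repeated zero eigenvalue. We have not shown that these lists defeat every rule for choosing such eigenvectors.

## 7. Appendix. Orbits along a contracting eigenvector.

The following lemma is an application of the classical Lyapunov–Perron method. We include a proof because the fixed points in section 4 need not be hyperbolic and resonances may occur.

LEMMA 7.1. *Let $T$ be a smooth map from a neighborhood of $0\in\mathbb R^q$ to $\mathbb R^q$, with $T(0)=0$ and $L=DT(0)$. Suppose $L\xi=\theta\xi$ with $0<\theta<1$. Then there are a vector polynomial $p$ and an orbit $x_{k+1}=T(x_k)$, $k\ge k_0$, such that*

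$$x_k=\theta^k\xi+\theta^{2k}p(k)+o(\theta^{2k}).$$

*Proof.* Choose a polynomial $p$ satisfying

$$\theta^2p(k+1)-Lp(k)=\tfrac12D^2T(0)(\xi,\xi).$$

To see that one exists, triangularize $L$ over $\mathbb C$. Each scalar equation $\theta^2p(k+1)-\alpha p(k)=g(k)$ with $g$ a polynomial has a polynomial solution. Solve these in turn and take real parts.

Put $\bar x_k=\theta^k\xi+\theta^{2k}p(k)$. Choose $\omega\in(\theta^3,\theta^2)$ different from the modulus of every eigenvalue of $L$. By Taylor's theorem, $T(\bar x_k)-\bar x_{k+1}=o(\omega^k)$.

Consider sequences $z=(z_k)_{k\ge k_0}$ with the norm $\sup_k\omega^{-k}\|z_k\|$. Split $\mathbb R^q$ into the invariant subspaces for the eigenvalues of modulus less than $\omega$ and greater than $\omega$, marked by $-$ and $+$. The formula

$$(Sf)_k=\sum_{j=k_0}^{k-1}L_-^{\,k-1-j}f_j^- -\sum_{j\ge k}L_+^{\,k-1-j}f_j^+$$

defines a right inverse of $z\mapsto(z_{k+1}-Lz_k)$, with norm bounded independently of $k_0$.

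Define $f(z)_k=T(\bar x_k+z_k)-Lz_k-\bar x_{k+1}$. As $k_0\to\infty$, both $\|f(0)\|$ and the Lipschitz constant of $f$ on the unit ball tend to zero. For large $k_0$, the map $S\circ f$ is therefore a contraction of the unit ball. If $z$ is its fixed point, then $x_k=\bar x_k+z_k$ is the required orbit. □
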